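# Improved Exact Algorithms for Convex Recoloring of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A coloring of a tree is *convex* if every color induces a connected subtree. The *minimum convex recoloring problem* asks for the least total weight $k$ of vertices whose colors must change in order to make a given coloring of an $n$-vertex tree convex. In a phylogenetic tree, $k$ measures how far a character is from perfect phylogeny.

The best known dependence on $k$ is that of the dynamic programming algorithm of Bar-Yehuda, Feldman and Rawitz, which takes $O(n^2+nk2^k)$ time for unit weights. Its bottleneck is the maximum number $\Sigma$ of colors that are separated by one vertex, and $\Sigma$ may be as large as $k$. We ask whether this bottleneck is inherent.

We show that it is inherent in terms of $\Sigma$, assuming the Strong Exponential Time Hypothesis, but not in terms of $k$. We present a deterministic $1.28^k n^{O(1)}$ time algorithm for trees with positive integer weights, and a $1.19^k n^{O(1)}$ time algorithm for unit weight trees in which only leaves are colored. We also solve the problem with arbitrary weights in $2^{n/4+o(n)}$ time, up to a factor polynomial in the input size. The previous bound in terms of $n$ was $2^{0.454n}n^{O(1)}$.

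## 1 Introduction

**Problem statement and motivation.** Let $T$ be a tree on $n$ vertices, some or all of which are colored by a function $C$, and let $w$ assign a non-negative weight to each colored vertex. A coloring of all vertices of $T$ is *convex* if each color class is connected. Its *recoloring distance* is the total weight of the colored vertices on which it differs from $C$. In the *minimum convex recoloring problem* we look for a convex coloring of minimum recoloring distance. We write $O^*(\cdot)$ to hide factors that are polynomial in the input size.

The problem comes from phylogenetics [13]. There the vertices are species and the colors are the states of a character, and convexity says that no state arose twice. Often only the leaves are colored, since they are the species that can be observed. A good tree is expected to be nearly convex, which makes the optimal distance $k$ a natural parameter.

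Bar-Yehuda, Feldman and Rawitz [2] say that a vertex $v$ *separates* a color if the color occurs in at least two components of $T-v$. Let $\Sigma_v$ be the number of colors that $v$ separates, and let $\Sigma=\max_v\Sigma_v$. Their dynamic programming algorithm considers every way of distributing these colors among the components. For unit weights, a convex coloring must pay for all separated colors but one, so $\Sigma\le k+1$. This is the source of the factor $2^k$ in their running time. The factor is really incurred: the string $1,2,\dots,k,0,1,2,\dots,k$ has distance $k$, and its middle vertex separates $k$ colors.

This example is easy to solve, however, because almost the whole budget is spent on the separated colors. This suggests the following question. *Is an instance in which one vertex separates about $k$ colors really as hard as $2^k$, or is it only expensive to process it in the order dictated by the tree?*

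**Previous Results.** Moran and Snir [13] introduced the problem, proved it NP-hard on strings (paths), and showed that the unweighted problem is fixed parameter tractable. Razgon [16] gave a $2^{O(k)}n^{O(1)}$ time algorithm, and Bachoore and Bodlaender [1] gave an $O(4^kn)$ time algorithm for leaf-colored trees. The bound $O(n^2+nk2^k)$ of [2] is, to our knowledge, the best in terms of $k$, even for strings and for leaf-colored trees. Bodlaender et al. [3] gave a kernel of size $O(k^2)$.

Other parameters have been studied as well. The algorithms of Ponta, Hüffner and Niedermeier [15] are exponential in the number of colors that violate convexity. The algorithm of Matsen and Gallagher [11], for leaf-colored trees of bounded degree, is exponential in the maximum number of colors cut by an edge. Kanj and Kratsch [9] obtained running times of $O^*(2^{0.454n})$ for trees and $O^*(2^{n/3})$ for leaf-colored trees. Approximation algorithms appear in [14, 2].

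**Our Results.** We obtain the following deterministic algorithms.

| Input | Previous bound | This paper |
|---|---|---|
| positive integer weights | $O^*(2^k)$ for unit weights [2] | $O^*(1.28^k)$ |
| unit weights, only leaves colored | $O^*(2^k)$ [2] | $O^*(2^{k/4+o(k)})\subseteq O^*(1.19^k)$ |
| arbitrary weights | $O^*(2^{0.454n})$ for unit weights [9] | $O^*(2^{n/4+o(n)})$ |
| unit weights, only leaves colored | $O^*(2^{n/3})$ [9] | $2^{n/8+o(n)}$ |

In contrast, assuming the Strong Exponential Time Hypothesis (SETH), no algorithm runs in $O^*((2-\varepsilon)^\Sigma)$ time for a fixed $\varepsilon>0$, even on strings with unit weights. On strings the algorithm of [2] takes $O^*(2^\Sigma)$ time, so its dependence on $\Sigma$ is optimal there.

Our main algorithm has three ingredients.

1. We guess the colors of $O(\sqrt k)$ vertices. This breaks the tree into pieces that interact only by competing for colors, and so the pieces may be processed in any order.
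2. In a suitable order, the number of colors that occur both in processed and in unprocessed pieces never exceeds $k/2+o(k)$. This already gives $O^*(2^{k/2+o(k)})$ time.
3. We postpone the decision on a vertex of weight one that is the only occurrence of its color so far, and we record only whether another color passes through it. We prove that few such patterns are possible unless the solution pays more than the lower bound given by the separated colors.

Several of our tools have precedents. Chuzhoy, Ostrovsky and Rabani [4] cut a time line into blocks that compete for jobs, in an approximation algorithm for interval scheduling. Orderings of small width are a standard device in exact algorithms for sparse graphs (see, e.g., [6]), and it is folklore that no cut of a random ordering contains much more than half of the edges. The counting argument in the third step is modeled on the fact that a flat of a matroid is determined by any of its bases. The lower bound is a short reduction in the spirit of [9], combined with a theorem of van Geffen et al. [7].

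Our algorithms use exponential space and have large subexponential factors, so the improvements are asymptotic. We do not claim that the bases are optimal.

**Overview.** Section 2 contains definitions and a subroutine for trees with small $\Sigma$. In Section 3 we cut the tree into pieces. In Section 4 we order the pieces and obtain the last three rows of the table. Section 5 presents the $O^*(1.28^k)$ time algorithm, and Section 6 contains the lower bound.

## 2 Preliminaries

In this section we restate the problem in terms of the vertices that keep their colors, and we extend it to forests. We then show how to solve it when $\Sigma$ is small.

### 2.1 Convex Sets

Let $(F,C,w)$ be a partially colored forest. Weights are rational, and a vertex of weight zero is regarded as uncolored. For a set $K$ of colored vertices, $K_c$ denotes the vertices of $K$ whose color is $c$. If a set $S$ lies in one component of $F$, then $\operatorname{hull}(S)$ is the union of the paths between pairs of (not necessarily distinct) vertices of $S$.

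**Definition 1.** *A set $K$ of colored vertices is* convex *if every $K_c$ lies in one component of $F$ and the sets $\operatorname{hull}(K_c)$ are pairwise disjoint. The colored vertices outside a convex set $K$ form a* cover*, and their total weight is $\operatorname{cost}(K)$. The minimum cost of a convex set is denoted by $\operatorname{OPT}$.*

We call the sets $\operatorname{hull}(K_c)$ the *hulls of $K$*. A subset of a convex set is convex, and a convex set has minimum cost if and only if it has maximum weight.

In a tree, $\operatorname{OPT}$ is the minimum recoloring distance. Indeed, the vertices that keep their colors in a convex coloring form a convex set. Conversely, given a non-empty convex set, we color each hull by its color, and then repeatedly give a remaining vertex the color of a neighbor that was already treated.

**Observation 1.** *Given a colored tree in which all weights are at least 1 and an integer $k$, one can in polynomial time either find a cover with at most $4k$ vertices or conclude that $\operatorname{OPT}>k$.*

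*Proof.* Start with all colored vertices. As long as the current set is not convex, it contains the ends of two intersecting paths, where the ends of one path have color $c$ and the ends of the other have color $c'\ne c$. Remove these at most four vertices. The removed sets are disjoint, and every cover meets each of them. Hence, if there are more than $k$ rounds, then $\operatorname{OPT}>k$. ∎

### 2.2 Trees with Few Separated Colors

The next lemma is the dynamic program of [2], with the children of a vertex added one at a time as in [15].

**Lemma 1.** *A maximum weight convex set of a colored tree can be found in $O^*(4^\Sigma)$ time.*

*Proof.* Let $G(v)$ be the set of colors $c$ such that $v$ lies in the hull of all vertices of color $c$. Such a color is either $C(v)$ or separated by $v$, so $|G(v)|\le\Sigma+1$. A *labeling* of a subtree gives each vertex $v$ a label in $G(v)\cup\{\varnothing\}$, so that the vertices labeled by any one color are connected. Its value is the weight of the vertices that are labeled by their own color. These vertices form a convex set, and the hulls of any convex set form a labeling. It is therefore enough to find a labeling of maximum value.

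Root the tree. Let $T_v^j$ consist of $v$ and the subtrees of its first $j$ children. For every label $a$ and every $D\subseteq G(v)$, we store a best labeling of $T_v^j$ in which $v$ is labeled $a$ and the colors of $G(v)$ that are used are exactly $D$. The case $j=0$ is trivial.

Let $u$ be the $j$th child of $v$. For each color $c$, the set $\{x: c\in G(x)\}$ is connected. Hence, if a color is used in the subtree of $u$, and it is also used in $T_v^{j-1}$ or belongs to $G(v)$, then it lies in $G(v)\cap G(u)$. It follows that an entry $(a,D)$ of $T_v^{j-1}$ and an entry $(a',D')$ of the subtree of $u$ can be combined exactly when $D\cap D'=\emptyset$ or $D\cap D'=\{a\}=\{a'\}$. The result belongs to the entry $(a,\,D\cup(D'\cap G(v)))$. There are at most $(\Sigma+2)^2\,4^{\Sigma+1}$ pairs of entries for each edge. ∎

## 3 Split Instances

In this section we reduce the problem on a tree to a subexponential number of problems on forests that consist of easy pieces.

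Let $F$ be a colored forest whose components are grouped into *pieces*. A *cluster* is a non-empty set that consists of all vertices of one color in one piece. The number of clusters of color $c$ is denoted by $d_c$, and $c$ is *shared* if $d_c\ge2$. Notice that a convex set meets at most one cluster of each color. For a piece $P$, let $\hat P$ be a tree obtained by joining a new vertex to one vertex of each component of $P$.

**Definition 2.** *A colored forest with a grouping into pieces is an* $L$-split instance *if it has at most $L$ pieces, every piece contains at most $L$ shared colors, and $\Sigma(\hat P)\le L$ for every piece $P$.*

**Lemma 2.** *Let $(T,C,w)$ be a colored tree, let $X$ be a cover with $|X|\le N$, where $N\ge1$, and let $L=6\lceil\sqrt N\rceil+1$. In $O^*(2^{O(L\log L)})$ time one can construct a list of pairs $(I,\delta)$, where $I$ is an $L$-split instance of polynomial size and $\delta\ge0$, with the following properties.*

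1. *A convex set $K'$ of $I$ can be converted in polynomial time into a convex set of $T$ of cost at most $\delta+\operatorname{cost}(K')$.*
2. *Some pair satisfies $\delta+\operatorname{OPT}(I)\le\operatorname{OPT}(T)$.*
3. *Every vertex of a shared color of $I$ is a colored vertex of $T$, and it has the same weight and degree in $I$ as in $T$. If all weights of $T$ are integers, then so are those of $I$.*

*Proof.* Let $r=\lceil\sqrt N\rceil$. Let $Y$ be the convex set of colored vertices outside $X$, and let $\Gamma$ be the set of colors that occur in $X$. The *terminals* are the vertices of $X$, together with one vertex of $Y_c$ for every $c\in\Gamma$ with $Y_c\neq\emptyset$. There are at most $2N$ terminals.

*The pieces.* Root $T$. Repeatedly take a deepest vertex whose remaining subtree contains at least $r$ terminals, add it to a set $Z$, and discard that subtree. Then $|Z|\le2N/r\le 2r$, and every component of $T-Z$ contains fewer than $r$ terminals. Group these components greedily, closing a group as soon as it has at least $r$ terminals. We get at most $2r+1$ groups, each with fewer than $2r$ terminals.

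Let $\Gamma_Z$ be the set of colors $c$ such that $\operatorname{hull}(Y_c)$ meets $Z$. The hulls of $Y$ are disjoint, so $|\Gamma_Z|\le2r$. Let $\Gamma^*=\Gamma\cup\Gamma_Z$. We record two facts.

(a) If $c\notin\Gamma^*$, then all vertices of color $c$ belong to $Y$, and their hull lies in one component of $T-Z$.

(b) Every group contains at most $4r$ colors of $\Gamma^*$.

Fact (a) is immediate. For (b), let $c\in\Gamma\setminus\Gamma_Z$. Then $Y_c$ lies in one component of $T-Z$, so any group that contains $c$ contains a terminal of color $c$.

*The instances.* A *guess* is a function $\gamma:Z\to\Gamma^*\cup\{\varnothing\}$ with the following property: if $\gamma(z')=\gamma(z'')=c\ne\varnothing$, then $\gamma(z)=c$ for every $z\in Z$ on the path between $z'$ and $z''$. There are at most $(N+2r+1)^{2r}$ guesses. A color in the image of $\gamma$ is called *anchored*.

For each guess we build an instance $I$. For every component $H$ of $T-Z$ and every edge $hz$ with $h\in H$ and $z\in Z$, we attach to $h$ a new leaf, called a *port*, which is a copy of $z$. The resulting trees $H^+$ are the components of $I$, and the groups define the pieces. Every port has weight $W+1$, where $W$ is the total weight of $T$. The colors in $H^+$ are set as follows.

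- A port of a vertex $z$ with $\gamma(z)=\varnothing$ gets a new color of its own.
- Let $c$ be anchored. If $H$ has a neighbor $z$ with $\gamma(z)=c$, then the ports of all such neighbors and the vertices of color $c$ in $H$ get a new color $c_H$. Otherwise, the vertices of color $c$ in $H$ are uncolored.
- All other vertices keep their colors.

Let $\delta$ be the weight of the vertices that were uncolored, plus the weight of the colored vertices $z\in Z$ with $C(z)\ne\gamma(z)$.

Each new color occurs in one component only. By (a), every shared color thus belongs to $\Gamma^*$, and Property 3 holds. By (b), a piece contains at most $4r$ shared colors.

Consider a vertex $v$ of $\hat P$. It separates at most $4r$ colors of $\Gamma^*$. It can separate a new color only if $v$ lies in the component of that color, and a component has at most $|Z|\le2r$ new colors. The other colors have pairwise disjoint hulls by (a), so $v$ separates at most one of them. Hence $I$ is $L$-split.

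*Property 1.* If $K'$ misses a port, then its cost exceeds $W$, and we return the empty set. Otherwise, let $K$ be obtained from $K'$ by removing the ports and adding every $z\in Z$ with $C(z)=\gamma(z)\neq\varnothing$. The cost of $K$ is $\delta+\operatorname{cost}(K')$. We show that $K$ is convex.

A hull of $K'$ contains only ports of its own color, since ports are leaves. In particular, the hull of an original color that is not anchored lies in $T-Z$. For an anchored color $c$, let $S_c$ be the union of $\gamma^{-1}(c)$ and of the hulls of all sets $K'_{c_H}$, where each port is identified with its original. The sets $S_c$ are disjoint from each other and from the hulls of the original colors that are not anchored. Also, $K_c\subseteq S_c$. It remains to check that $S_c$ is connected.

Each of the hulls that form $S_c$ meets $\gamma^{-1}(c)$. On a path between two vertices of $\gamma^{-1}(c)$, all vertices of $Z$ belong to $\gamma^{-1}(c)$. Two consecutive such vertices are either adjacent, or the path between them joins two ports of some color $c_H$. So the whole path lies in $S_c$.

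*Property 2.* Let $K$ be an optimal convex set of $T$. Define $\gamma(z)=c$ if $z\in\operatorname{hull}(K_c)$, and $\gamma(z)=\varnothing$ if $z$ lies in no hull of $K$. By (a) and the connectivity of the hulls, $\gamma$ is a guess.

No vertex of $K$ is counted in $\delta$. This is clear for $K\cap Z$. If $c$ is anchored and $v\in K_c\cap H$, then the path from $v$ to $\gamma^{-1}(c)$ lies in $\operatorname{hull}(K_c)$, so its first vertex $z\in Z$ is a neighbor of $H$ with $\gamma(z)=c$.

Let $K'$ consist of $K\setminus Z$ and all ports. If $c$ is not anchored, then $\operatorname{hull}(K_c)$ avoids $Z$. If $c$ is anchored, then the hull of $K'_{c_H}$ is a copy of a subtree of $\operatorname{hull}(K_c)$. The remaining ports are leaves with colors of their own. Thus $K'$ is convex, and $\delta+\operatorname{cost}(K')\le\operatorname{cost}(K)$. ∎

## 4 Ordering the Pieces

In this section we show that the pieces of a split instance can be ordered so that few colors must be remembered at any time. We then solve split instances by dynamic programming along this order.

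Consider an $L$-split instance, $L\geq 2$, and an order $P_1,\dots,P_m$ of its pieces. Let $F_i=P_1\cup\dots\cup P_i$.

**Definition 3.** *A color is* live *at stage $i$ if it has a cluster in $F_i$ and a cluster outside $F_i$. A live color is of* type 1 *if it has exactly one cluster in $F_i$, and of* type 2 *otherwise. The numbers of live colors of the two types are denoted by $N_1(i)$ and $N_2(i)$.*

Suppose that each of $d\ge2$ clusters is placed in $F_i$ independently with probability $t$. Then the probabilities of the two types are
$$p_1(d,t)=dt(1-t)^{d-1},\qquad p_2(d,t)=1-t^d-(1-t)^d-p_1(d,t).$$
Let $\eta=2L^{3/2}\sqrt{\ln L}$. The numbers $\ell(P)$ in the next lemma are needed only in Section 5.

**Lemma 3.** *Let a number $\ell(P)\ge0$ be given for every piece $P$, and let $\Lambda$ be the sum of these numbers. There is an order of the pieces in which, for every stage $i\ge1$, some $t\in(0,1]$ satisfies*
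$$\sum_{j\le i}\ell(P_j)\le t\Lambda\qquad\text{and}\qquad N_h(i)\le\eta+\sum_{c\text{ shared}}p_h(d_c,t)\quad(h=1,2).$$

*Proof.* Arrange $q=L^2$ slots on a circle, and assign each piece to a slot independently and uniformly at random. An *arc* $J$ is a set of $j$ consecutive slots, $1\le j\le q$, and its *length* is $t=j/q$. There are at most $L^4$ arcs. Define $N_h(J)$ as in Definition 3, with the pieces assigned to $J$ in the role of $F_i$. The clusters of a color lie in different pieces, so the expectation of $N_h(J)$ is $\sum_{c\text{ shared}}p_h(d_c,t)$.

We use McDiarmid's inequality [12]: if $f$ is a function of $m$ independent variables, and changing one variable changes $f$ by at most $L$, then
$$\Pr[f\ge \mathbb{E}f+\eta]\le \exp\bigl(-2\eta^2/(mL^2)\bigr).$$
Moving one piece changes $N_h(J)$ by at most $L$, and $m\le L$. Hence $N_h(J)$ exceeds its expectation by $\eta$ with probability at most $L^{-8}$. The probability that two pieces get the same slot is less than $1/2$. Since $1/2+2L^4\cdot L^{-8}<1$, there is an assignment in which the pieces get distinct slots and none of these deviations occurs. We fix such an assignment.

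It remains to choose where the circle starts, which we do as in the cycle lemma [5]. Give each slot the value $\ell(P)-\Lambda/q$ if it holds the piece $P$, and the value $-\Lambda/q$ if it is empty. The values sum to zero. Start right after a slot at which their partial sum is largest. Then every initial arc has a non-positive sum. In other words, the numbers $\ell(P)$ in an initial arc of length $t$ sum to at most $t\Lambda$. Order the pieces along the circle from this point. Every $F_i$ consists of the pieces of an initial arc, and we take $t$ to be its length. ∎

Next, we restrict the choices within a piece. For a piece $P$ and a set $D$ of shared colors of $P$, let $M(P,D)$ be a maximum weight convex subset of $P$ that uses no shared color outside $D$. The *menu* of $P$ consists of these at most $2^L$ sets.

**Lemma 4.** *The menus can be computed in $O^*(8^L)$ time, and there is an optimal convex set $K^*$ such that $K^*\cap P$ is in the menu of $P$ for every piece $P$.*

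*Proof.* To compute $M(P,D)$, uncolor the shared colors outside $D$. Give the new vertex of $\hat P$ a new color and a weight larger than the total weight of $P$, and apply Lemma 1. The solution contains the new vertex, so its other hulls lie in $P$.

Now let $K$ be an optimal convex set, and let $D_P$ be the set of shared colors of $K\cap P$. The sets $D_P$ are pairwise disjoint. Hence the union of the sets $M(P,D_P)$ is convex, and it weighs at least as much as $K$. ∎

**Lemma 5.** *An $L$-split instance can be solved in $O^*\bigl(2^{b+O(L^{3/2}\log L)}\bigr)$ time, where*
$$b=\sum_{c\text{ shared}}\bigl(1-2^{1-d_c}\bigr).$$

*Proof.* We have $p_1(d,t)+p_2(d,t)=1-t^d-(1-t)^d\le1-2^{1-d}$. By Lemma 3, in some order at most $b+2\eta$ colors are live at every stage. We find such an order by trying all of the at most $L!$ orders.

At stage $i$ we keep, for every set $U$ of live colors, a heaviest convex set that consists of one menu set from each of $P_1,\dots,P_i$ and whose live colors are exactly $U$. Such a set can be extended by a set $M$ from the menu of $P_{i+1}$ if and only if $M$ uses no color of $U$. The live colors of the extension are determined by $U$ and $M$. So each stage takes $O^*(2^{b+2\eta+L})$ time, and by Lemma 4 the last stage yields an optimal solution. ∎

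For every integer $d\ge2$ we have
$$1-2^{1-d}\le\min\left\{\frac{d-1}{2},\ \frac d4\right\}.\tag{1}$$

**Theorem 1.** *The minimum convex recoloring problem on trees with arbitrary non-negative rational weights can be solved in $O^*(2^{n/4+o(n)})$ time.*

*Proof.* Apply Lemma 2 with $N=n$, where $X$ is the set of all colored vertices. By Property 3, each instance satisfies $\sum_{c\text{ shared}}d_c\le n$. So $b\le n/4$ by (1). Solve each instance by Lemma 5, and return the best of the converted solutions. Since $L=O(\sqrt n)$, all other exponential factors are $2^{o(n)}$. ∎

**Theorem 2.** *Suppose that only leaves are colored and that all weights are 1. Then an optimal convex recoloring can be found in $2^{n/8+o(n)}$ time. Moreover, given $k$, one can find an optimal convex recoloring or conclude that $\operatorname{OPT}>k$ in $O^*(2^{k/4+o(k)})$ time.*

*Proof.* Consider an instance produced by Lemma 2. By Property 3, all vertices of shared colors are leaves of weight 1.

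Suppose that a shared color $c$ has a cluster $\{v\}$, and let $u$ be another vertex of color $c$. If a convex set $K$ contains $v$, then $K_c=\{v\}$. The vertex $u$ is then a leaf outside $K$, so it lies in no hull of $K$, and we may replace $v$ by $u$. Therefore, uncoloring $v$ does not change the maximum weight of a convex set. We uncolor $v$ and add 1 to $\delta$, and the instance remains $L$-split. We repeat this until every cluster of a shared color has at least two vertices.

Now $\sum_{c\text{ shared}}2d_c\le n$, so $b\le n/8$ by (1). The first claim follows as in Theorem 1.

For the second claim we may assume that $k\ge1$. We use the cover from Observation 1, so that $L=O(\sqrt k)$. A convex set misses at least $d_c-1$ clusters of each color $c$, so its cost is at least $2\sum_c(d_c-1)$. We discard an instance if this number exceeds $k$. The remaining instances have $b\le k/4$ by (1), and we solve them by Lemma 5. If $\operatorname{OPT}(T)\le k$, then the instance given by Property 2 is not discarded. ∎

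## 5 $O^*(1.28^k)$ Time Algorithm

In this section we consider general colored trees with positive integer weights. We first describe an algorithm for an $L$-split instance with such weights. Let
$$s=\sum_c(d_c-1),$$
where the sum is over all colors that occur in the instance. Every convex set costs at least $s$. This is the analogue, for pieces, of the separation bound of [2]. By (1) and Lemma 5 we already get a running time of $O^*(2^{k/2+o(k)})$. To do better we take into account how much a solution pays beyond $s$.

**Definition 4.** *The* loss *of a convex set $K$ on a cluster $Q$ is*
$$\operatorname{loss}_K(Q)=w(Q)-\max\{1,\ w(K\cap Q)\}.$$
*The loss of $K$ on a piece, or on a union of pieces, is the sum of its losses on the clusters there.*

Losses are non-negative integers, and the loss on a cluster of weight 1 is always zero. The cost of $K$ equals its total loss plus the number of clusters that it misses. It misses at least $s$ clusters, which gives the following.

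**Observation 2.** *The total loss of a convex set $K$ is at most $\operatorname{cost}(K)-s$.*

Fix an order of the pieces. A color of type 1 at stage $i$ has a single cluster in $F_i$. If this cluster weighs at least 2, we call it *heavy*. Otherwise it consists of one vertex of weight 1, which we call *pending*. Let $R_i$ be the set of pending vertices at stage $i$.

Notice that $R_0=R_m=\emptyset$ and $R_i\cap F_{i-1}\subseteq R_{i-1}$. A vertex stops being pending when the second cluster of its color arrives, so $|R_{i-1}\setminus R_i|\le L$. The algorithm decides whether to keep the vertex only at that time.

**Definition 5.** *Let $K\subseteq F_i\setminus R_i$ be convex. A pending vertex is* blocked *by $K$ if it lies in a hull of $K$. The* signature *of $K$ at stage $i$ consists of the set of live colors that occur in $K$ and the set of pending vertices that are blocked by $K$.*

The next lemma is the key to the improvement. It says that the part of a signature that concerns the colors of type 1 can be described by one color per unit of loss.

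**Lemma 6.** *The convex sets $K\subseteq F_i\setminus R_i$ whose loss on $F_i$ is at most $\lambda$ have at most*
$$2^{N_2(i)}\sum_{j\le\lambda}\binom{N_1(i)}{j}$$
*different signatures at stage $i$.*

*Proof.* Let $K$ be such a set. Let $\mathcal E$ be the set of heavy clusters that $K$ misses. Let $\mathcal Q$ be the set of clusters in $F_i$ that are not in $\mathcal E$ and do not consist of a pending vertex.

For $B\subseteq R_i$, we say that a pending vertex is *threatened* if it lies on a path of the forest $F_i-B$ whose two ends belong to the same cluster of $\mathcal Q$. The set of threatened vertices depends only on $\mathcal E$ and $B$. Start with $B=\emptyset$. As long as there is a threatened vertex that is not blocked, add one such vertex to $B$. Since $B$ contains no blocked vertex, it is disjoint from the hulls of $K$.

We claim that at the end the blocked vertices are exactly the threatened ones. Every threatened vertex is blocked, because the process has stopped. Conversely, a blocked vertex lies on a path between two vertices of some $K_c$. These two vertices belong to one cluster, and this cluster is in $\mathcal Q$. The path lies in a hull of $K$, so it avoids $B$. This proves the claim.

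Next we bound the size of $B$. For $Q\in\mathcal Q$, let $\kappa(Q)\ge1$ be the number of components of $F_i-B$ that meet $Q$. No cluster of $\mathcal Q$ contains a pending vertex. Hence adding a threatened vertex to $B$ decreases no $\kappa(Q)$, and it increases at least one of them. At the end, therefore,
$$|B|\le\sum_{Q\in\mathcal Q}(\kappa(Q)-1).$$

We also have $\operatorname{loss}_K(Q)\ge\kappa(Q)-1$ for every $Q\in\mathcal Q$. If $K$ misses $Q$, this follows from $w(Q)\ge\kappa(Q)$. Otherwise, $K\cap Q$ lies in one component of $F_i-B$, since its hull avoids $B$. Each of the other $\kappa(Q)-1$ components then contains a vertex of $Q\setminus K$. Finally, the loss on each cluster of $\mathcal E$ is at least 1. It follows that
$$|\mathcal E|+|B|\le\lambda .$$

The pair $(\mathcal E,B)$ is thus specified by a set of at most $\lambda$ colors of type 1. By the claim, it determines the blocked vertices. It also determines the colors of type 1 that occur in $K$, which are those with a heavy cluster outside $\mathcal E$. There are at most $2^{N_2(i)}$ possibilities for the colors of type 2. ∎

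Algorithm **Sweep** receives a split instance, an order of its pieces, and a bound $\ell(P)$ on the loss in each piece.

---

**Algorithm 1: Sweep**$(I,\ (P_1,\dots,P_m),\ \ell)$

1. Let $\mathcal T_0=\{\emptyset\}$.
2. For $i=1,\dots,m$:
   - For every $K\in\mathcal T_{i-1}$, every $A\subseteq R_{i-1}\setminus R_i$, and every $M$ in the menu of $P_i$ whose loss on $P_i$ is at most $\ell(P_i)$, form the set $K\cup A\cup(M\setminus R_i)$.
   - Discard the sets that are not convex. Let $\mathcal T_i$ contain one heaviest remaining set of each signature.
3. Return the set in $\mathcal T_m$, if there is one.

---

We first analyze the running time. Every set in $\mathcal T_i$ is a convex subset of $F_i\setminus R_i$. On each piece $P_j$, $j\le i$, it agrees with the chosen menu set except on clusters of weight 1. Its loss on $F_i$ is therefore at most $\lambda_i=\sum_{j\le i}\ell(P_j)$. By Lemma 6,
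$$|\mathcal T_i|\le\Phi_i,\qquad\text{where}\quad\Phi_i=2^{N_2(i)}\sum_{j\le\lambda_i}\binom{N_1(i)}{j}.$$
So, given the menus, **Sweep** runs in $O^*(4^L\max_i\Phi_i)$ time.

**Lemma 7.** *Let $K^*$ be as in Lemma 4. If the loss of $K^*$ on every piece $P$ is at most $\ell(P)$, then **Sweep** returns an optimal convex set, for any order of the pieces.*

*Proof.* Consider a convex set $K\subseteq F_{i-1}\setminus R_{i-1}$, and choices $A$ and $M$ as in the algorithm. Let $M'=M\setminus R_i$. The vertices of $A$ have distinct colors, and none of these colors occurs in $K$. Hence $K\cup A\cup M'$ is convex if and only if no vertex of $A$ is blocked by $K$, and no color of $M'$ occurs in $K\cup A$. A color that occurs both in $K$ and in $M'$ is live at stage $i-1$. So this condition depends on $K$ only through its signature.

If the union is convex, then its signature also depends on $K$ only through the signature of $K$. Indeed, a color of $K$ that is live at stage $i$ is live at stage $i-1$. A vertex of $R_i\cap F_{i-1}$ is blocked by the union if and only if it is blocked by $K$, and a vertex of $R_i\cap P_i$ is blocked by the union if and only if it is blocked by $M'$.

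Let $K^*_i=(K^*\cap F_i)\setminus R_i$. We show by induction that $\mathcal T_i$ contains a set with the signature of $K_i^*$ and with weight at least $w(K_i^*)$. This is clear for $i=0$. The set $K^*_i$ is obtained from $K^*_{i-1}$ by the choices $A=K^*\cap(R_{i-1}\setminus R_i)$ and $M=K^*\cap P_i$, which the algorithm considers. Apply the same choices to the set of $\mathcal T_{i-1}$ that is given by the inductive hypothesis. We get a convex set with the signature of $K_i^*$ and with at least its weight. Since $K^*_m=K^*$, the lemma follows. ∎

It remains to find an order in which all $\Phi_i$ are small. Let $\alpha=0.2465$, so that $e^\alpha<1.2796$.

**Lemma 8.** *Let $d\ge2$ be an integer, let $t\in(0,1]$, and let $y=e^{-\alpha/t}$. Then*
$$p_1(d,t)\ln(1+y)+p_2(d,t)\ln2\le\alpha(d-1).$$

*Proof.* Since $\ln\cosh z\le z^2/2$, we have
$$\ln(1+e^{-x})=\ln2-\frac x2+\ln\cosh\frac x2\le\ln2-\frac x2+\frac{x^2}8.\tag{2}$$
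If $t\le0.54$, then $y\le e^{-0.456}$, and (2) gives $\ln(1+y)<0.492$.

For $d=2$, the left-hand side is $2t(1-t)\ln(1+y)$. If $t\le0.54$, it is at most $0.246$. If $t\ge0.54$, then by (2) it is at most
$$(1-t)\Bigl(2t\ln2-\alpha+\frac{\alpha^2}{4t}\Bigr)\le(1-t)(1.387\,t-0.218)\le\frac{(1.387-0.218)^2}{4\cdot1.387}<0.2464 .$$

For $d=3$, the left-hand side is $3t(1-t)^2\ln(1+y)+3t^2(1-t)\ln2$. If $t\le0.54$, it is at most
$$\tfrac34\,(0.46\cdot0.492+0.54\cdot0.694)<0.46 .$$
If $t\ge0.54$, we use the case $d=2$ and the inequality $t^2(1-t)\le4/27$ to bound it by
$$\tfrac32(1-t)\alpha+\tfrac49\ln2<0.48 .$$
Both bounds are smaller than $2\alpha=0.493$.

For $d\ge4$, the left-hand side is at most $\ln2<3\alpha$. ∎

**Lemma 9.** *If $\sum_P\ell(P)\le k-s$, then there is an order in which $\Phi_i\le4^\eta e^{\alpha k}$ for every $i$.*

*Proof.* Let $\Lambda=\sum_P\ell(P)$, and take the order from Lemma 3. Fix a stage $i$ with its value $t$, and let $y=e^{-\alpha/t}$. Since $y\le1$ and $\lambda_i\le t\Lambda$,
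$$\sum_{j\le\lambda_i}\binom{N_1(i)}j\le y^{-\lambda_i}(1+y)^{N_1(i)}\le e^{\alpha\Lambda}(1+y)^{N_1(i)} .$$
By Lemmas 3 and 8,
$$\ln\Phi_i\le\alpha\Lambda+2\eta\ln2+\sum_{c\text{ shared}}\alpha(d_c-1)=\alpha(\Lambda+s)+\eta\ln4 .$$
Since $\Lambda+s\le k$, we are done. ∎

Algorithm **Recolor** is the complete algorithm. We assume that $k\ge1$, since the case $k=0$ is a test of convexity.

---

**Algorithm 2: Recolor**$(T,C,w,k)$

1. Apply Observation 1. If it finds no cover, report that $\operatorname{OPT}>k$.
2. Construct the pairs $(I,\delta)$ of Lemma 2 with $N=4k$.
3. For every instance $I$ with $s\le k$, compute the menus. Then, for every assignment $\ell$ of non-negative integers to the pieces with $\sum_P\ell(P)\le k-s$:
   - Find, by trying all orders, an order that minimizes $\max_i\Phi_i$.
   - Run **Sweep** with this order, and convert its output, if any, into a convex set of $T$.
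4. If a set of cost at most $k$ was found, return a cheapest one. Otherwise, report that $\operatorname{OPT}>k$.

---

**Theorem 3.** *Given a colored tree with positive integer weights and an integer $k$, one can find an optimal convex recoloring or conclude that $\operatorname{OPT}>k$ in $O^*(1.28^k)$ time.*

*Proof.* We have $L=O(\sqrt k)$. The numbers of instances, of assignments $\ell$, and of orders are all $2^{O(\sqrt k\log (k+1))}$, and the menus take $O^*(8^L)$ time per instance. By Lemma 9, each call to **Sweep** takes $O^*(4^{L+\eta}e^{\alpha k})$ time, where $\eta=o(k)$. The total running time is $O^*(e^{\alpha k+o(k)})$, which is $O^*(1.28^k)$ because $e^\alpha<1.28$.

The algorithm returns only convex sets of $T$. Suppose that $\operatorname{OPT}(T)\le k$, and consider the pair $(I,\delta)$ given by Property 2 of Lemma 2. The set $K^*$ of Lemma 4 costs at most $k$. By Observation 2, we have $s\le k$, and the losses of $K^*$ on the pieces form one of the assignments $\ell$ that are tried. For this assignment **Sweep** returns an optimal convex set of $I$, by Lemma 7. By Properties 1 and 2, it is converted into an optimal convex set of $T$. ∎

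By trying $k=0,1,2,\dots$ in turn, we solve the problem in $O^*(1.28^{\operatorname{OPT}})$ time without knowing $\operatorname{OPT}$ in advance. The same applies to the second bound of Theorem 2.

## 6 Lower Bound for Strings

In this section we show that the base 2 cannot be improved when the running time is measured in terms of $\Sigma$. A *layout* of a graph is an order $u_1,\dots,u_p$ of its vertices. Its *cutwidth* is the maximum, over $i$, of the number of edges between $\{u_1,\dots,u_i\}$ and the remaining vertices. We use two known results.

- Assuming SETH, there is no $\varepsilon>0$ such that Independent Set, and hence Vertex Cover, can be solved in $O^*((2-\varepsilon)^h)$ time on graphs that are given with a layout of cutwidth $h$. This is Theorem 1 of [7], which builds on [10].
- Assuming the Exponential Time Hypothesis (ETH), Vertex Cover cannot be solved in $2^{o(|V|+|E|)}$ time [8].

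**Theorem 4.** *Consider strings with unit weights in which every color occurs at most twice. Assuming SETH, the minimum convex recoloring problem on such strings cannot be solved in $O^*((2-\varepsilon)^\Sigma)$ time for any fixed $\varepsilon>0$. Assuming ETH, it cannot be solved in $O^*(2^{o(k)})$ time, where $k=\operatorname{OPT}$.*

*Proof.* Let $G=(V,E)$ be a graph with a layout $u_1,\dots,u_p$ of cutwidth $h$, and let $\tau$ be the size of a minimum vertex cover. We use one color for each edge, and two colors $a_i,b_i$ for each vertex $u_i$. The string is the concatenation, for $i=1,\dots,p$, of the segments
$$a_i,\quad(\text{edges from }u_i\text{ to earlier vertices}),\quad(\text{edges from }u_i\text{ to later vertices}),\quad a_i,\quad b_i .$$

Let $v$ be a position in the $i$th segment. If no edge of the second list precedes $v$, then every edge color that $v$ separates joins $\{u_1,\dots,u_{i-1}\}$ to the rest of the graph. Otherwise, no edge of the first list follows $v$, and every such color joins $\{u_1,\dots,u_i\}$ to the rest. The only other color that $v$ can separate is $a_i$. Hence $\Sigma\le h+1$.

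We claim that $\operatorname{OPT}=|E|+\tau$. Given a vertex cover $S$, remove one occurrence of $a_i$ for every $u_i\in S$. For every edge, keep one occurrence in the segment of a vertex of $S$, and remove the other. The remaining set is convex, and its cost is $|E|+|S|$.

Conversely, let $K$ be an optimal convex set. Suppose that it contains both occurrences of an edge $u_iu_j$, where $i<j$. Then their hull contains the only occurrence of $b_i$. We may exchange one occurrence of the edge for this vertex, and the set remains convex and optimal. So we may assume that $K$ contains at most one occurrence of each edge.

Let $S$ be the set of vertices $u_i$ such that $K$ misses an occurrence of $a_i$, and let $E'$ be the set of edges with no end in $S$. Both occurrences of an edge of $E'$ lie in hulls of other colors, so $K$ misses both. Therefore,
$$\operatorname{cost}(K)\ge|E|+|S|+|E'|\ge|E|+\tau .$$
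The last inequality holds because $S$, together with one end of each edge of $E'$, is a vertex cover. This proves the claim.

The string has polynomial length, $\Sigma\le h+1$, and $\operatorname{OPT}\le|V|+|E|$. The theorem follows from the two results quoted above. ∎
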